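# Multilabel Classification with Partial Abstention: The Price of Label Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Without abstention, the F-measure on $m$ labels can be maximized from $m^2+1$ statistics of the label distribution. With partial abstention, Nguyen and Hüllermeier showed that the $m$ marginals suffice if the labels are independent. In this paper, we show that these two results cannot be combined, even approximately. If each abstention costs $1/m$, every rule based on $\exp(o(\sqrt m))$ fixed expectations has regret $1-o(1)$, on a distribution arbitrarily close to an independent one. More generally, for a small cost $c\ge 1/m$ and $e^{-1/c}\le\varepsilon\le 1/5$, the number of expectations needed for regret $\varepsilon$ is $\exp\Theta\big(\ln m+\sqrt{\ln(1/\varepsilon)/c}\big)$. Abstention also raises the convex calibration dimension of the F-measure from quadratic to exponential.

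## 1 Introduction

In multilabel classification (MLC), a prediction is commonly produced in two stages. The learner first estimates some statistics of the conditional distribution of the labels, and then turns them into a decision. Since this distribution has $2^m-1$ parameters, the approach is useful only if far fewer statistics suffice.

Nguyen and Hüllermeier (2020) extended this approach to *partial abstention*, in which labels may be left undecided for a penalty. For the rank loss and the F-measure, they derived optimal predictions from the marginals, assuming label independence, and left dependent labels to future work. There is reason to expect an extension, because neither loss needs independence when abstention is forbidden.

We show that this expectation is justified for the rank loss, at a quadratic price, and fails for the F-measure. The table gives the results for a penalty of $1/m$ per abstention. Its first three rows count statistics.

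| Task | No abstention (known) | Abstention (this paper) |
|---|---|---|
| Rank loss, zero regret | at most $m$ | $\Theta(m^2)$ |
| F-measure, regret $\varepsilon\in[e^{-m},1/5]$ | at most $m^2+1$ | $\exp\Theta(\sqrt{m\ln(1/\varepsilon)})$ |
| Jaccard measure, fixed regret in $(0,1)$ | $O(m)$ | $\exp\Omega(\sqrt m)$ |
| F-measure, convex calibration dimension | $\Theta(m^2)$ | $2^{\Theta(m)}$ |

Sections 2 and 3 introduce the setting. The Hamming and rank losses are treated in Section 4 and the F-measure in Section 5. Section 6 discusses related work, and Section 7 concludes. All proofs are in the supplementary material.

## 2 Multilabel Classification

Let $m\ge2$. We identify a labeling with its set $Y\subseteq[m]$ of relevant labels and write $y_i$ for the indicator of $i\in Y$. A query instance is fixed, and $p$ denotes the conditional distribution of $Y$. The point mass at $Y$ is $\delta_Y$. Distances between distributions are in total variation.

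An **$r$-rule** consists of a map $T:2^{[m]}\to\mathbb R^r$, chosen without knowing $p$, and a decoder. The decoder receives the *statistics* $\mathbf E_pT(Y)$ exactly and returns a prediction. It may be randomized, and neither part has to be efficiently computable.

This describes the population limit of many MLC methods:

- binary relevance, and methods using higher-order marginals;
- regression onto a fixed label embedding;
- maximum likelihood in a log-linear model with $r$ label features;
- the F-measure maximizer of Dembczyński et al. (2011), which uses $p(\emptyset)$ and the $m^2$ probabilities $p(i\in Y,\ |Y|=s)$.

## 3 MLC with Abstention

### 3.1 Generalized Loss Functions

A partial prediction is a pair $\hat y=(P,A)$ of disjoint sets. The labels in $P$ are predicted relevant, those in $A$ are left undecided, and the others are predicted irrelevant. Following Nguyen and Hüllermeier (2020), let

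$$F(Y,\hat y)=\frac{2|Y\cap P|}{|P|+|Y\setminus A|},\qquad L(Y,\hat y)=1-F(Y,\hat y)+f(|A|).$$

As in their paper, $F=1$ if $A=[m]$. In all other cases, $0/0$ may be read as $0$ or as $1$. Our results hold under both conventions.

We call the penalty $f$ **regular with rate $c\in(0,1]$** if it is concave, $f(0)=0$, and

$$c/4\le f(a+1)-f(a)\le c\qquad(0\le a<m).$$

Both of their penalties, $f(a)=ac$ and $f(a)=amc/(m+a)$, are regular. We put $b=\min\{m,1/c\}$.

### 3.2 Risk Minimization

Write $L(p,\hat y)=\mathbf E_pL(Y,\hat y)$, and let $V(p)=\min_{\hat y}L(p,\hat y)$ be the Bayes risk. The *regret* of a rule on $p$ is its expected loss minus $V(p)$. We denote by $r^*(\varepsilon)$ the least $r$ such that some $r$-rule has regret at most $\varepsilon$ on every $p$.

Full abstention has loss $f(m)$, and any complete prediction has loss at most $1$. A rule that ignores $p$ can therefore guarantee regret

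$$\rho_0=\min\{1,f(m)\}.$$

A rule behaves identically on distributions $p_1,\dots,p_J$ with equal statistics. On one of them, its regret is then at least

$$\operatorname{gap}(p_1,\dots,p_J)=\min_{\hat y}\frac1J\sum_jL(p_j,\hat y)-\frac1J\sum_jV(p_j).\tag{1}$$

Since $0\le F\le1$, moving each $p_j$ by distance at most $w$ changes the gap by at most $2w$.

## 4 The Cases of Hamming Loss and Rank Loss

For the Hamming loss, the result of Nguyen and Hüllermeier already holds for every $p$, so the marginals suffice.

For the rank loss, a prediction ranks a subset $D\subseteq[m]$. Its loss is $f(m-|D|)$ plus the number of pairs in $D$ in which an irrelevant label precedes a relevant one. When $D=[m]$ is required, the marginals again suffice (Dembczyński et al. 2012). Choosing $D$ takes more.

**Proposition 1.** *Let $m\ge5$, and let $f\ge0$ be strictly increasing with $f(2)<(m-3)/2$. For the rank loss,*

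$$\binom m2-1\le r^*(0)\le\binom m2+m.$$

## 5 The Case of F-measure

From now on, $f$ is regular with rate $c$. All unspecified constants are absolute.

To apply (1), we need distributions with exactly equal statistics. The first lemma shows that approximate equality in a suitable basis is enough.

**Lemma 1.** *For every $T:2^{[m]}\to\mathbb R^r$ there are at most $r+1$ functions $\phi_i:2^{[m]}\to[-1,1]$ with the following property. Any distributions $q_1,\dots,q_J$ can be turned into distributions with equal statistics by moving each by at most*

$$\sum_i\max_j\big|\mathbf E_{q_j}\phi_i-\mathbf E_{q_1}\phi_i\big|.$$

Next, we hide a partition of the labels from $T$. Let $U=[n]$ with $n<m$, and let $z:U\to\{0,\dots,K\}$ be a coloring with classes $U_0,\dots,U_K$. For $0<\tau<1$, put

$$\Theta_\tau=\{\theta\in[0,1]^{K+1}:\theta_0+\dots+\theta_K=\tau\}.$$

Under the distribution $Q_{z,\theta}$, label $m$ is always relevant and each $i\in U$ is relevant independently with probability $\theta_{z(i)}$. No other label is ever relevant.

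**Lemma 2.** *Let $\mu_1,\dots,\mu_J$ be probability measures on $\Theta_\tau$ with equal moments up to degree $d$. For every $T:2^{[m]}\to\mathbb R^r$ there is a coloring $z$ such that:*

1. *every class has size within $2\sqrt n$ of $n/(K+1)$;*
2. *the mixtures $q_j=\int Q_{z,\theta}\,d\mu_j(\theta)$ can be given equal statistics by moving each by at most $4J(r+1)\tau^{d/2}$.*

We use this lemma with mixtures for which abstaining on $U_0\cup U_j$ is nearly perfect under $q_j$. A rule that cannot determine $j$ must either abstain on almost all classes or risk an F-measure near zero. This gives the first main result.

**Proposition 2.** *There is a constant $C$ such that the following holds with*

$$\delta=C\left(\frac{\ln^2(r+2)}{b}\right)^{1/7}.$$

*Every $r$-rule has regret at least $\rho_0-\delta$ on some distribution $p$. Moreover, $p$ can be chosen to have Bayes risk at most $\delta$ and to lie within distance $\delta$ of a distribution with independent labels.*

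Thus, in the worst case, $\exp(o(\sqrt b))$ statistics are asymptotically worth no more than none. Independence cannot be relaxed to closeness in total variation, whichever statistics of this number replace the marginals.

The scale $\sqrt b$ is the right one.

**Proposition 3.** *For $e^{-b}\le\varepsilon\le1/5$,*

$$r^*(\varepsilon)\le m^2\exp O\big(\sqrt{b\ln(1/\varepsilon)}\big).$$

A second application of Lemma 2 matches the dependence on $\varepsilon$, and Lemma 1 supplies the dependence on $m$.

**Proposition 4.** *There is a constant $c_0>0$ such that, for $1/m\le c\le c_0$ and $e^{-1/c}\le\varepsilon\le1/5$,*

$$\ln r^*(\varepsilon)=\Theta\left(\ln m+\sqrt{\frac{\ln(1/\varepsilon)}{c}}\right).$$

**Corollary 1.** *For fixed $\varepsilon$ and $c=c(m)$ in this range, polynomially many statistics suffice if and only if $c=\Omega(1/\ln^2m)$.*

**Remark 1.** Proposition 2 also holds for the Jaccard measure and subset accuracy, evaluated on the decided labels and with score $1$ for full abstention.

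The minimizer of a general convex surrogate need not be a function of few fixed expectations. We therefore also consider the *convex calibration dimension*, the least dimension of a convex surrogate calibrated for $L$ (Ramaswamy and Agarwal 2016).

**Proposition 5.** *There are constants $c_0,\kappa>0$ such that, for $1/m\le c\le c_0$, the convex calibration dimension of $L$ is at least $2^{\kappa/c}$.*

This dimension never exceeds $2^m-1$, so it is $2^{\Theta(m)}$ for $c=1/m$.

## 6 Related Work

The closest work is that of Nguyen and Hüllermeier (2020) and its journal extension (2021), which also treats non-decomposable losses under label independence. We know of no earlier lower bound on the number of statistics in their setting.

Without abstention, Waegeman et al. (2014) showed that wrongly assuming independence can cause large F-measure regret. There, the remedy is to estimate $m^2+1$ statistics. Zhang (2026a) proved that the convex calibration dimension of the F-measure is $\Theta(m^2)$. For the Jaccard measure, Zhang (2026b) proved that it is exponential, but that $O(m/\varepsilon^2)$ statistics give regret $\varepsilon$. Proposition 2 and Remark 1 exclude both remedies once abstention is allowed. Like Zhang's lower bounds, Proposition 5 uses the criterion of Ramaswamy and Agarwal (2016). Proposition 1 is in the spirit of the bounds for linear properties by Agarwal and Agarwal (2015). Megow, Stein, and Verschae (2026) study decisions from linear measurements of a distribution for a search problem.

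The square root in the exponent is familiar from the approximate rank of set disjointness (Razborov 2003). Such a bound concerns estimating all risks, whereas a rule only has to find one good prediction and may choose any set to abstain on. Lemma 2 adapts the Fourier argument behind the pattern matrix method (Sherstov 2011). Mixtures of product distributions with matching moments were used against non-adaptive statistical queries by Dagan and Feldman (2020).

Three further tools are borrowed. Lemma 1 uses Auerbach's maximal-determinant basis. Proposition 3 passes from a factorization norm to approximate rank as in Lee and Shraibman (2009). The kernel argument in Proposition 4 goes back to de la Vallée Poussin; see also Newman and Rivlin (1976).

## 7 Conclusion

For the F-measure, label dependence and partial abstention can each be handled with at most quadratically many statistics. Together they can require superpolynomially many, and we have determined the exponent up to a constant factor. The results are asymptotic, and the constants have not been optimized.

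Propositions 2 and 4 concern statistics fixed in advance. They do not cover methods that sample from $p$: by Hoeffding's inequality, $O(m/\varepsilon^2)$ samples suffice to compare all $3^m$ predictions. Proposition 5 covers all convex surrogates, but only for exact calibration. We leave open the dimension that general convex surrogates need for a fixed positive regret.

## References

- Agarwal, A., and Agarwal, S. 2015. On consistent surrogate risk minimization and property elicitation. *COLT*.
- Buhrman, H.; Cleve, R.; de Wolf, R.; and Zalka, C. 1999. Bounds for small-error and zero-error quantum algorithms. *FOCS*.
- Dagan, Y., and Feldman, V. 2020. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- Dembczyński, K.; Waegeman, W.; Cheng, W.; and Hüllermeier, E. 2011. An exact algorithm for F-measure maximization. *NIPS*.
- Dembczyński, K.; Waegeman, W.; Cheng, W.; and Hüllermeier, E. 2012. On label dependence and loss minimization in multi-label classification. *Machine Learning* 88.
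- Lee, T., and Shraibman, A. 2009. An approximation algorithm for approximation rank. *CCC*.
- Megow, N.; Stein, C.; and Verschae, J. 2026. Distributionally robust search: The power of information and the limits of moments. arXiv:2611.04559.
- Newman, D. J., and Rivlin, T. J. 1976. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae* 14.
- Nguyen, V.-L., and Hüllermeier, E. 2020. Reliable multilabel classification: Prediction with partial abstention. *AAAI*. arXiv:1904.09235.
- Nguyen, V.-L., and Hüllermeier, E. 2021. Multilabel classification with partial abstention: Bayes-optimal prediction under label independence. *JAIR* 72:613–665.
- Ramaswamy, H. G., and Agarwal, S. 2016. Convex calibration dimension for multiclass loss matrices. *JMLR* 17.
- Razborov, A. A. 2003. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics* 67.
- Sherstov, A. A. 2011. The pattern matrix method. *SIAM Journal on Computing* 40.
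- Waegeman, W.; Dembczyński, K.; Jachnik, A.; Cheng, W.; and Hüllermeier, E. 2014. On the Bayes-optimality of F-measure maximizers. *JMLR* 15.
- Zhang, M. 2026a. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399.
- Zhang, M. 2026b. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.

# Supplementary Material

## A Proof of Proposition 1

The loss of a ranking of $D$ is $f(m-|D|)+\sum_{i\text{ before }j}(1-y_i)y_j$. It is quadratic in $y$, which proves the upper bound.

Suppose an $r$-rule has zero regret. Let $W$ be the span of $1,T_1,\dots,T_r$, and let $\nu\perp W$. For $p$ with full support, the distributions $p+t\nu$ have equal statistics and hence a common optimal prediction. So $V(p+t\nu)$ is affine in $t$. Call its slope $g(p)$.

If $\hat y$ is optimal for $p$, then $L(p+t\nu,\hat y)\ge V(p+t\nu)$, with equality at $t=0$. Therefore $g(p)=\langle\nu,L(\cdot,\hat y)\rangle$, and $g$ takes finitely many values. Locally, $g$ is a fixed difference quotient of $V$, so it is continuous and thus constant. It follows that $L(\cdot,\hat y)-L(\cdot,\hat y')\in W$ whenever each of $\hat y,\hat y'$ is optimal for some distribution with full support.

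Fix two labels $u,v$, and let $Y$ be $\{u,v\}$ or its complement with equal probability. Ranking $i$ of these two labels and $j$ others has risk $ij/2+f(m-i-j)$. This equals $f(2)$ at $(i,j)=(0,m-2)$. It is larger at every other pair with $ij=0$, and at every pair with $ij>0$ and $m-i-j\ge2$. In the remaining cases, it is at least $(m-3)/2>f(2)$. So all optimal predictions abstain on exactly $\{u,v\}$. This remains true after a small perturbation to full support.

We obtain $\binom m2$ losses whose quadratic parts are $-\sum_{\{i,j\}\cap\{u,v\}=\emptyset}y_iy_j$. These are linearly independent, because the disjointness matrix of pairs has the nonzero eigenvalues $\binom{m-2}2$, $-(m-3)$ and $1$. The differences of these losses, together with the constant function, span $\binom m2$ dimensions of $W$. Hence $r+1\ge\binom m2$. ∎

## B Proof of Lemma 1

Let $W$ be the span of $1,T_1,\dots,T_r$, with basis $\psi_1,\dots,\psi_s$. Choose labelings $Y_1,\dots,Y_s$ maximizing $|\det(\psi_i(Y_l))|$. Let $\phi_i\in W$ equal $1$ at $Y_i$ and $0$ at the other $Y_l$. These functions form a basis of $W$. By Cramer's rule and maximality, $|\phi_i|\le1$. Since $1\in W$, we have $\sum_i\phi_i=1$.

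Put $M_i=\max_j\mathbf E_{q_j}\phi_i$ and $w=\sum_iM_i-1$. Then $w=\sum_i(M_i-\mathbf E_{q_j}\phi_i)$ for every $j$. Taking $j=1$ shows that $w$ is at most the stated bound. The distributions

$$p_j=\frac{1}{1+w}\Big(q_j+\sum_i(M_i-\mathbf E_{q_j}\phi_i)\,\delta_{Y_i}\Big)$$

are within distance $w$ of $q_j$, and $\mathbf E_{p_j}\phi_i=M_i/(1+w)$ does not depend on $j$. ∎

## C Proof of Lemma 2

Choose the colors independently and uniformly. Put $\pi=\tau/(K+1)$ and $\sigma^2=\pi(1-\pi)$. For every fixed $\theta\in\Theta_\tau$, the variables $X_i=(\theta_{z(i)}-\pi)/\sigma$ are independent with mean zero, and

$$\mathbf E_zX_i^2\le\frac{\tau\pi-\pi^2}{\pi(1-\pi)}\le\tau.$$

Let $|\phi|\le1$. Expand $Z\mapsto\phi(Z\cup\{m\})$, for $Z\subseteq U$, in the functions $\prod_{i\in S}(y_i-\pi)/\sigma$. These are orthonormal under independent Bernoulli($\pi$) labels, so the coefficients satisfy $\sum_S\hat\phi(S)^2\le1$. By independence,

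$$\mathbf E_{Q_{z,\theta}}\phi=\sum_{S\subseteq U}\hat\phi(S)\prod_{i\in S}X_i.$$

For fixed $z$, the terms with $|S|\le d$ are polynomials of degree at most $d$ in $\theta$. They have the same integral under every $\mu_j$. For fixed $\theta$, the remaining terms are orthogonal as functions of $z$, so their sum has second moment at most $\tau^d$. By Cauchy–Schwarz and Fubini,

$$\mathbf E_z\big|\mathbf E_{q_j}\phi-\mathbf E_{q_1}\phi\big|\le2\tau^{d/2}.$$

The bound in Lemma 1 thus has expectation at most $2J(r+1)\tau^{d/2}$. By Markov's inequality, assertion 2 fails with probability at most $1/2$. Since $\sum_j\operatorname{Var}|U_j|\le n$, assertion 1 fails with probability at most $1/4$ by Chebyshev's inequality. Some coloring satisfies both. ∎

## D Proof of Proposition 2 and Remark 1

Put

$$n=\min\{m-1,\lceil4/c\rceil\},\qquad d=\lceil\log_2(r+1)\rceil+6,\qquad K=\lfloor(n/d^2)^{1/7}\rfloor.$$

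Then $n\ge b/2$ and $cn\le5$. If $K<4$, a large enough $C$ gives $\delta\ge1$ and the claim is trivial. We assume $K\ge4$ and prove the claim with $40/K$ in place of $\delta$, which suffices. By regularity and $c\le5/n\le1/K$,

$$\min\{1,f(n)\}\ge\rho_0-1/K.\tag{2}$$

*Matching moments.* Let $\xi=(Kd)^{-2}$. By the Markov brothers' inequality, a polynomial $u$ of degree at most $d$ satisfies $\|u'\|_\infty\le2d^2\|u\|_\infty$ on $[0,1]$. So the functional $u\mapsto u(\xi)-u(0)$ has norm at most $2/K^2$ on these polynomials. By Hahn–Banach, it is represented by a signed measure $\omega=\omega^+-\omega^-$ on $[0,1]$ of at most this norm.

Taking $u=1$ shows that $\omega^+$ and $\omega^-$ have the same mass $w\le K^{-2}$. The probability measures

$$\nu_0=\frac{\delta_0+\omega^+}{1+w},\qquad\nu_1=\frac{\delta_\xi+\omega^-}{1+w}$$

therefore have equal moments up to degree $d$.

Let $\tau=1/K$. For $j\in[K]$, define $\mu_j$ by drawing $x_j$ from $\nu_1$ and the other $x_i$, $i\in[K]$, from $\nu_0$, all independently. Set $\theta_i=x_i/K^2$ and $\theta_0=\tau-\sum_{i\ge1}\theta_i\ge0$. The $\mu_j$ have equal moments up to degree $d$.

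With probability at least $1-1/K$, we have $x_j=\xi$ and all other $x_i=0$. Let $Q_j$ be the distribution $Q_{z,\theta}$ at this point. Its labels are independent, and $\theta_j=K^{-4}d^{-2}\ge K^3/n$.

Apply Lemma 2 with $J=K$. Since $r+1\le K^{d/2-3}$, the mixtures are moved by at most $4/K^2\le1/K$. We obtain distributions $p_j$ with equal statistics, within distance $2/K$ of $Q_j$. Class sizes differ from $n/(K+1)$ by at most $2\sqrt n\le n/K^2$.

*The Bayes risk.* Under $Q_j$, the prediction $(\{m\},U_0\cup U_j)$ has $F=1$ and at most $3n/K$ abstentions. Hence $V(Q_j)\le15/K$ and $V(p_j)\le17/K$.

*An arbitrary prediction.* For $\{m\}\subseteq Y\subseteq U\cup\{m\}$ and $s=|(Y\cap U)\setminus A|$,

$$F(Y,\hat y)\le\frac2{2+s}+\frac{2|Y\cap P\cap U|}{|P|},\tag{3}$$

where the last term is omitted if $P=\emptyset$. Indeed, if $m\in P$, the denominator of $F$ is at least $2+s$. If $m\notin P\ne\emptyset$, the last term alone is a bound. If $P=\emptyset$, then $F=0$ unless $s=0$.

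Under $Q_j$, the last term has expectation at most $2/K$. Suppose $n_j=|U_j\setminus A|\ge n/K^2$. The first term then has expectation at most

$$\mathbf E\frac{2}{1+\operatorname{Bin}(n_j,\theta_j)}\le\frac2{(n_j+1)\theta_j}\le\frac2K.$$

So $\mathbf E_{Q_j}F\le4/K$ for these $j$.

Let $\lambda$ be the fraction of $j\in[K]$ with $n_j<n/K^2$. Then

$$|A|\ge\lambda K\Big(\frac n{K+1}-\frac{2n}{K^2}\Big)\ge\lambda n-\frac{3n}K.$$

The linear interpolation of $f$ is increasing, concave and $c$-Lipschitz, so $f(|A|)\ge\lambda f(n)-15/K$. With (2),

$$\frac1K\sum_jL(Q_j,\hat y)\ge1-\lambda+\lambda f(n)-\frac{19}K\ge\rho_0-\frac{20}K.$$

The gap of the $Q_j$ is thus at least $\rho_0-35/K$, and that of the $p_j$ is at least $\rho_0-39/K$. Now apply (1).

The proof uses only that the score lies in $[0,1]$, satisfies (3), and equals $1$ on an error-free prediction with $P=\{m\}$. The Jaccard measure and subset accuracy are at most $F$ under the convention $0/0=1$, and so have all three properties. This proves Remark 1. ∎

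## E Proof of Proposition 3

For a matrix $M$, let $\gamma_2(M)$ be the minimum of $\max_i\|u_i\|\max_j\|v_j\|$ over factorizations $M_{ij}=\langle u_i,v_j\rangle$. This is a norm, and it is submultiplicative under entrywise products. Scaling the rows by factors of absolute value at most $\lambda$ multiplies it by at most $\lambda$.

We use three known facts.

- **(a)** For $0<\varepsilon\le1/3$, the function NOR on $\{0,1\}^B$ is uniformly within $\varepsilon$ of a polynomial of degree $d\le B$ with $d=O(\sqrt{B\ln(1/\varepsilon)})$ (Buhrman et al. 1999).
- **(b)** A polynomial of degree at most $d$ bounded by $1$ on $[0,1]$ has coefficients of absolute value at most $6^d$. Indeed, the Bernstein–Walsh inequality bounds it by $(3+\sqrt8)^d$ on the unit circle.
- **(c)** For $0<\eta<1$, any $N$ vectors can be mapped into dimension $O(\eta^{-2}\ln N)$ so that each inner product $\langle u,v\rangle$ changes by at most $\eta\|u\|\|v\|$ (Johnson–Lindenstrauss).

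Let $B=\lceil16b\rceil$. A prediction with $|A|>B/4$ has penalty greater than $1$ and is never optimal, so we discard it. For $0\le s\le m$, let $M_s$ be the matrix of values $F(Y,\hat y)$. Its rows are the remaining predictions and its columns are the labelings of size $s$. Write $k=|P|$. Indicator vectors show that the matrix with entries $|Y\cap A|$ has norm at most $\sqrt{sB}/2$.

*The case $s\ge B$.* Here

$$F=\frac{2|Y\cap P|}{k+s}\sum_{i\ge0}\Big(\frac{|Y\cap A|}{k+s}\Big)^i.$$

The first factor has norm at most $\max_k2\sqrt{ks}/(k+s)\le1$. The matrix in parentheses has norm at most $1/2$. Hence $\gamma_2(M_s)\le2$.

*The case $s<B$.* Put $x=|Y\setminus A|$. For $k\ge1$, let $g_k(x)=k/(k+x)$, and let $g_0$ be the indicator of $x=0$. Then $F=H\cdot g_k(x)$, where $H=2|Y\cap P|/k$ on rows with $k\ge1$, and $H$ is constantly $0$ or $1$ on each other row. Thus $0\le H\le2$ and $\gamma_2(H)\le3\sqrt B$.

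For $w\in\{0,1\}^B$ and $k\ge1$, we have $g_k(|w|)=\int_0^1u^{|w|}ku^{k-1}du$. Moreover, $u^{|w|}$ is the expected NOR of a random subset of the coordinates, each retained with probability $1-u$. Averaging (a) and symmetrizing gives, for every $k\ge0$, a polynomial

$$G_k(x)=\sum_{i=0}^da_{k,i}\binom xi$$

within $\varepsilon$ of $g_k$ on $\{0,\dots,B\}$. The polynomial

$$\mathbf E\,G_k(\operatorname{Bin}(B,t))=\sum_ia_{k,i}\binom Bit^i$$

is bounded by $2$ on $[0,1]$. By (b), $|a_{k,i}|\le2\cdot6^d/\binom Bi$.

For $0\le l<d$, the matrix $x-l=s-l-|Y\cap A|$ has norm at most $2B$. So the matrix $\binom xi$ has norm at most $(2B)^i/i!\le(2e)^i\binom Bi$. Summing over $i$, the matrix $H\cdot G_k(x)$ has norm at most

$$\Gamma=12\sqrt B\cdot33^d,$$

and it is entrywise within $2\varepsilon$ of $M_s$.

*The rule.* In both cases, (c) with $\eta=\varepsilon/\Gamma$ and $N\le3^m+2^m$ approximates $M_s$ within $3\varepsilon$ by a matrix of rank $O(m\Gamma^2/\varepsilon^2)$. Use a separate block of coordinates for each $s$. This gives a map $T$ of dimension $r=O(m^2\Gamma^2/\varepsilon^2)$ and vectors $u_{\hat y}$ with

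$$|F(Y,\hat y)-\langle u_{\hat y},T(Y)\rangle|\le3\varepsilon\quad\text{for all }Y.$$

Maximizing $\langle u_{\hat y},\mathbf E_pT\rangle-f(|A|)$ has regret at most $6\varepsilon$. Replace $\varepsilon$ by $\varepsilon/6$. In the stated range, $\ln(1/\varepsilon)\le\sqrt{b\ln(1/\varepsilon)}$, which gives the bound. ∎

## F Proof of Proposition 4

Here $b=1/c$, and the upper bound is Proposition 3. For the lower bound, let $n=\lfloor1/(10c)\rfloor$. The main step is the following.

**Claim.** *For every integer $1\le\ell\le10^{-7}n$, we have $r^*(15^{-\ell-4})+1>2^{\sqrt{n\ell}/60}$.*

Suppose $r+1\le2^{\sqrt{n\ell}/60}$, and put $d=\lfloor\sqrt{n\ell}/46\rfloor$. The bound on $\ell$ implies $r+1\le2^{d-10-4\ell}$.

*Matching moments.* Let $\mathcal F_N$ be the Fejér probability measure on the circle, whose $k$th Fourier coefficient is $\max\{0,1-|k|/N\}$. Put

$$\mu^+=\tfrac12(\delta_0+\mathcal F_d),\qquad\mu^-=\mathcal F_{2d}.$$

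The Fourier coefficients of $\mu^+-\mu^-$ are nonnegative. They vanish for $|k|\le d$ and equal $1/2$ for $|k|\ge2d$.

Map the angle $t$ to $\theta=(1/4-x,x)$, where $x=(1-\cos t)/8$. The images of $\mu^\pm$ have equal moments up to degree $d$. Apply Lemma 2 with $K=1$, $J=2$ and $\tau=1/4$. It gives classes $U_0,U_1$ with $n'=|U_1|\ge n/4$. The mixtures $q^\pm$ can be given equal statistics by moving each by at most

$$w=8(r+1)2^{-d}\le15^{-\ell}/128.$$

*Separating the F-measures.* Define

$$G(t)=\mathbf E\frac2{2+\operatorname{Bin}(n',x)}=\int_0^12(1-v)\Big(1-\frac v8+\frac v8\cos t\Big)^{n'}dv.$$

Thus $G(t)=\mathbf E\cos(Zt)$ for the following random variable $Z$. Draw $v$ with density $2(1-v)$, and add $n'$ independent steps. Each step is $+1$ or $-1$ with probability $v/16$ each, and $0$ otherwise. Consequently,

$$\Delta:=\int G\,d(\mu^+-\mu^-)\ge\tfrac12\Pr(|Z|\ge2d)=\Pr(Z\ge2d).$$

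The event $v\ge1/2$ has probability $1/4$. Fix such a $v$, and form $\ell$ disjoint groups of $g=\lfloor n/(4\ell)\rfloor$ steps. The sum $X$ of a group has variance $\sigma^2\ge g/16\ge1$, and $\mathbf EX^4\le\sigma^2+3\sigma^4\le4\sigma^4$. The Paley–Zygmund inequality and symmetry give

$$\Pr(X\ge\sqrt g/8)\ge9/128>1/15.$$

The remaining steps have a nonnegative sum with probability at least $1/2$. Since $g\ge n/(8\ell)$, we have $\ell\sqrt g/8\ge2d$. Therefore

$$\Delta\ge15^{-\ell}/8.\tag{4}$$

*Making the difference decisive.* Let $h(s)=s/(2+s)$. Let $H(j)$ be the expectation of $h(\operatorname{Bin}(j,x))$ when $t$ is drawn from $(\mu^++\mu^-)/2$. Put $\eta=1/320$, and define $\beta$ by

$$\beta h(n')+\eta H(n')=f(n)-f(n-n').\tag{5}$$

By regularity, the right side lies between $cn/16\ge\eta$ and $1/10$. Since $0\le H\le1$ and $h(n')\ge1/2$, we get $0\le\beta\le1/5$. Consider

$$p^\pm=\Big(\frac23-\beta-\eta\Big)\delta_{\{m\}}+\frac13\delta_{U_0\cup\{m\}}+\beta\,\delta_{U_1\cup\{m\}}+\eta q^\pm.$$

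We show that every prediction has risk at least $f(n)$ under $(p^++p^-)/2$. Recall that $f(n)\le1/10$, and write $D=U\setminus A$.

- If $P\not\subseteq\{m\}$, then $F\le2/3$ on the labeling $\{m\}$. This labeling has probability greater than $3/10$, so the risk exceeds $1/10$.
- If $P\subseteq\{m\}$ and $D$ meets $U_0$, then (3) gives $F\le2/3$ on $U_0\cup\{m\}$. The risk is at least $1/9$.
- If $P\subseteq\{m\}$ and $D\subseteq U_1$ has size $j$, then (3) bounds the risk below by $\Lambda(j)=\beta h(j)+\eta H(j)+f(n-j)$. The second difference of $j\mapsto\mathbf Eh(\operatorname{Bin}(j,x))$ is $x^2$ times an average of second differences of $h$. Hence $H$, and so $\Lambda$, is concave. By (5), $\Lambda(0)=\Lambda(n')=f(n)$, so $\Lambda(j)\ge f(n)$.

On the other hand, $(\{m\},U)$ has risk $f(n)$ under $p^-$, and $(\{m\},U_0)$ has risk $f(n)-\eta\Delta/2$ under $p^+$. Thus $\operatorname{gap}(p^+,p^-)\ge\eta\Delta/4$.

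Giving $q^\pm$ equal statistics does the same for $p^\pm$ and moves them by at most $\eta w$. By (1) and (4), every $r$-rule has worst-case regret at least

$$\eta\Big(\frac\Delta4-2w\Big)\ge\frac{15^{-\ell}}{320\cdot64}>15^{-\ell-4}.$$

This proves the claim.

*The dependence on $\varepsilon$ and $c$.* For $\varepsilon\le15^{-5}$, apply the claim with

$$\ell=\min\{\lfloor\log_{15}(1/\varepsilon)\rfloor-4,\ \lfloor10^{-7}n\rfloor\}.$$

If $c_0$ is small, then $\ell\ge1$ and $\ell=\Omega(\ln(1/\varepsilon))$, since $\ln(1/\varepsilon)\le1/c$. For $15^{-5}<\varepsilon\le1/5$, apply Proposition 2, noting that $\rho_0\ge1/4$. In both cases,

$$\ln r^*(\varepsilon)=\Omega\big(\sqrt{\ln(1/\varepsilon)/c}\big).\tag{6}$$

*The dependence on $m$.* If $\sqrt m<800/c$, then (6) already gives $\ln r^*(\varepsilon)=\Omega(\ln m)$. Otherwise, choose a prime $s\in[\sqrt m/2,\sqrt m]$ and identify $s^2$ labels with $\mathbb F_s^2$. The graphs of polynomials of degree at most $s/100$ are more than $s^{s/100}$ labelings of size $s$. Any two share at most $s/100$ labels.

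Suppose $r+1\le s/100$. Divide the range of each $\phi_i$ in Lemma 1 into $40(r+1)$ equal intervals. There are at most $s^{s/100}$ resulting boxes, so two graphs $Y,Y'$ fall in the same box. Hence $\delta_Y$ and $\delta_{Y'}$ can be given equal statistics by moving each by at most $1/20$.

Both point masses have Bayes risk zero. A prediction with $|A|>s/100\ge4/c$ has loss greater than $1$. For any other prediction,

$$F(Y,\hat y)+F(Y',\hat y)\le\frac{2\min\{|P|+0.01s,\ 2s\}}{|P|+0.99s}\le\frac4{2.98}.$$

The gap is thus at least $0.32$ before the move and at least $0.22$ after it. So $r^*(1/5)+1>\sqrt m/200$. Together with (6), this proves the lower bound. ∎

## G Proof of Proposition 5

We use Theorem 16 of Ramaswamy and Agarwal (2016) in the following special case. If $p$ has full support, the convex calibration dimension is at least the affine dimension of the set of functions $L(\cdot,\hat y)$ with $\hat y$ optimal for $p$. We construct a symmetric distribution whose optimal predictions all break the symmetry.

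*The distribution.* Let $\alpha>0$ be a small absolute constant, and let $c_0$ be small in terms of $\alpha$. The constants in $O(\cdot)$ below do not depend on $\alpha$. Put $n=\lfloor\alpha^2/c\rfloor$ and $M=\lfloor\alpha^{-2}\rfloor-3$. Since $(M+3)n\le m$, there are disjoint sets $S,U,N_1,\dots,N_M$, where $|U|=2n$ and the others have size $n$. Let

$$p=(1-1.36\alpha)\,\delta_{S\cup U}+0.36\alpha\,\delta_S+\frac\alpha M\sum_{g=1}^M\delta_{S\cup U\cup N_g}.$$

With $t$ true positives and $e>0$ errors on the decided labels, $1-F=e/(2t+e)$. Predicting $S$ and half of $U$ as relevant, and abstaining on the other half of $U$, therefore has risk

$$0.36\alpha/3+\alpha/5+f(n)\le0.32\alpha+\alpha^2.\tag{7}$$

*The optimal predictions.* Let $(P,A)$ be optimal. Write $|P\cap U|=vn$, and let $e_0$ be its number of errors on $S\cup U$. By (7), we have $e_0/(6n+e_0)\le\alpha$ and $f(|A|)\le\alpha$. Hence $e_0=O(\alpha n)$ and $|A|\le8n/\alpha$. The average of $|A\cap N_g|$ over $g$ is thus $O(\alpha n)$.

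On the labeling $S$, we have $e\ge vn$ and $t\le n$, so $1-F\ge v/(2+v)$. On $S\cup U\cup N_g$, we have $e\ge n-|A\cap N_g|-e_0$ and $t\le(1+v)n+e_0$, so

$$1-F\ge\frac1{3+2v}-O\Big(\frac{|A\cap N_g|+e_0}n\Big).$$

Averaging and comparing with (7) gives

$$\psi(v):=\frac{0.36\,v}{2+v}+\frac1{3+2v}\le0.32+O(\alpha).$$

On $[0,2]$, the derivative of $\psi$ has the sign of $v-1$, and $\psi(1)=0.32$. For small enough $\alpha$, it follows that $|v-1|\le1/4$ and $e_0\le n/4$. So every optimal prediction satisfies

$$|P\cap U|\ge n/2,\qquad|A\cap U|\ge n/2.$$

Mix $p$ with a sufficiently small amount of the uniform distribution. This gives full support, creates no new optimal predictions, and preserves invariance under permutations of $U$.

*The affine dimension.* Take an optimal $(P,A)$ for the mixed distribution. Form $l=\lceil n/2\rceil$ disjoint pairs, each with one label from $P\cap U$ and one from $A\cap U$. Swapping labels within pairs gives $2^l$ optimal predictions with the same penalty. Each is determined by the set $X$ of paired labels that it predicts as relevant.

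Restrict to labelings $S\cup Z$, where $Z$ consists of paired labels. The F-measure of the prediction indexed by $X$ is

$$2-\frac{2(|P|+|S\setminus A|-|S\cap P|)}{|P|+|S\setminus A|+|Z\cap X|}.$$

The numerator is positive, and the $l$th finite difference of $j\mapsto1/(a+j)$ is nonzero for $a>0$. So the multilinear expansion of this function contains the monomial $\prod_{i\in X}y_i$. No other of the $2^l$ functions contains it, since each depends only on its own set of $l$ variables.

The $2^l$ loss functions are therefore affinely independent. The convex calibration dimension is at least $2^l-1\ge2^{\kappa/c}$ for a suitable constant $\kappa>0$. ∎
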